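# Sharp Thresholds for the Monotonicity of the Sale Boundary under Transaction Costs with Recursive Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Merton problem an agent holds more of the risky asset if its drift is higher, if its volatility is lower, or if the agent is less risk averse. Under proportional transaction costs one expects both boundaries of the no-transaction region to respond in the same way. For Epstein–Zin utility, Herdegen, Hobson and Tse gave sufficient conditions for this in the case of risk aversion.

We find exactly the preferences for which the expectation is correct, when the risk premium is positive and both the risk aversion $R$ and the elasticity of intertemporal complementarity $S$ exceed one. Consider markets with a positive effective impatience rate and arbitrary costs. The purchase boundary always moves in the expected direction. The sale boundary is increasing in the drift in all such markets if and only if $R+1/S\ge2$, and the same condition governs volatility. Every reduction of risk aversion from the level $R$ raises it in all such markets if and only if $2R+1/S\ge3$. Both thresholds come from a single critical exponent.

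The counterexamples involve a patient agent and a very large cost on purchases, and none exists with a round-trip cost of at most $12.5\%$. If instead the effective impatience rate is negative, both boundaries can move the wrong way for all $R,S>1$ and every positive level of costs.

## 1 Introduction

One of the simplest predictions of portfolio theory is that a better asset is held in larger quantities. In the model of Merton [12], the optimal fraction of wealth in the risky asset is $q_M=(\mu-r)/(R\sigma^2)$. This increases with the drift $\mu$, and decreases with the interest rate $r$, the volatility $\sigma$ and the risk aversion $R$. Income effects can upset such conclusions for general utility functions (Fishburn and Porter [4]). In Merton's model they do not, and the formula for $q_M$ survives the passage to the recursive preferences of Epstein and Zin [3].

With proportional transaction costs, the point $q_M$ becomes an interval $[p_*,p^*]$. The agent buys at $p_*$ and sells at $p^*$; see Magill and Constantinides [10], Davis and Norman [2] and Shreve and Soner [13]. Choi et al [1] and Hobson et al [6] reduced the problem to a first-order equation, which made comparative statics accessible. For additive power utility and a positive discount rate, both boundaries increase with the drift [6, Theorem 8]. There are analogous results when a liquid risky asset is also available [7], and for the sale boundary when purchases are forbidden (Hobson and Zhu [8]). More recently, Li [9] has studied the dependence of the boundaries on the costs over a finite horizon, again for additive utility.

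For Epstein–Zin utility, Melnyk et al [11] treated small costs and Herdegen, Hobson and Tse [5] treated all costs. Let $S$ be the reciprocal of the elasticity of intertemporal substitution, $\delta$ the discount parameter, and $\alpha=\delta+r(S-1)$ the effective impatience rate. By [5, Proposition 8.3], both boundaries decrease in $R$ if $R,S<1$. If $R,S>1$, they do so when $\alpha>0$ and, in addition, $R\ge2$, or $\mu-r\ge\sigma^2/2$, or a certain auxiliary inequality holds. In a numerical example with $\alpha<0$, the purchase boundary increases in $R$ [5, Figure 8]. This leaves open whether monotonicity can fail at all when $\alpha>0$, and whether the drift theorem of [6] extends to recursive utility.

We answer both questions for $R,S>1$ and $\mu>r$. The results are these.

(a) First, suppose $\alpha\ge0$. The purchase boundary is monotone in each of $\mu$, $r$, $\sigma$ and $R$, with no further condition. The sale boundary is always monotone in $r$. It is monotone in $\mu$ and $\sigma$ if $R+1/S\ge2$, and in $R$ if $2R+1/S\ge3$.

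(b) Second, neither condition on preferences can be weakened. If one fails, we construct a counterexample for any prescribed $\delta$ and $r$ with $\alpha>0$, any cost on sales, and all sufficiently large costs on purchases. In particular, an agent with recursive utility may respond to a higher expected return by selling.

(c) Third, we measure the failure. The supremum of the shadow sale boundary over $\alpha\ge0$ and over costs has a transition at $\mu-r=\sigma^2/2$, and we find its exact order. There is a downward jump if $2R+1/S<3$. In the rest of the region $R+1/S<2$ there is a descent with infinite slope.

(d) Fourth, we show how the size of the costs matters. If $\alpha\ge0$, there is no reversal when the round-trip cost is at most $12.5\%$. If $\alpha<0$, there are reversals of both boundaries for all $R,S>1$ and every positive level of costs.

The monotonicity proofs develop the criterion $2n-qn'>0$ and the barrier argument of [5, Lemma C.1]. The main new ingredients are a comparison lemma which treats the two boundaries separately, and a growth inequality for the consumption rate.

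Section 2 recalls the solution of the problem. Section 3 explains informally where the thresholds come from, and Section 4 contains the rigorous statements. Section 5 works out an example, and Section 6 concludes. The proofs are in the appendices.

## 2 Problem with friction

The market has a bond with interest rate $r$ and a risky asset with price $Y$, where $dY_t=Y_t(\mu\,dt+\sigma\,dB_t)$. The asset is bought at $\gamma^\uparrow Y$ and sold at $Y/\gamma^\downarrow$, with $\gamma^\uparrow,\gamma^\downarrow\ge1$. We write $\xi=\gamma^\uparrow\gamma^\downarrow$, so that $\xi-1$ is the round-trip cost. Consumption $C$ is paid from cash, and the liquidation value of the portfolio must remain nonnegative. The agent maximises $V_0$, where

$$
V_t=\mathbb E\left[\int_t^\infty e^{-\delta s}\frac{C_s^{1-S}}{1-S}\big((1-R)V_s\big)^{1-1/\theta}\,ds\,\Big|\,\mathcal F_t\right],\qquad \theta=\frac{1-R}{1-S}.
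$$

Solutions of this equation are understood as in [5, Section 2].

**Standing Assumption.** In every problem considered, $R,S>1$, $\mu>r$ and $\xi>1$.

It is convenient to use the parameters

$$
k=1-\frac1S\in(0,1),\qquad \nu=\theta S=\frac{R-1}{k},\qquad a=\frac{2(\mu-r)}{\sigma^2},\qquad b=\frac{2\alpha}{(S-1)\sigma^2}.
$$

Then $q_M=a/(2R)$, and

$$
R+\tfrac1S\ge2\iff\nu\ge1,\qquad\qquad 2R+\tfrac1S\ge3\iff\nu\ge\tfrac12 .
$$

Define

$$
w(q)=q(1-q),\qquad M(q)=b+aq-Rq^2,\qquad L(q)=M(q)-w(q)=b+(a-1)q-k\nu q^2 .
$$

The next theorem is the only result we take from the literature. The functions $m,\ell,n$ of [5] are our $M,L,N$ multiplied by $k\sigma^2/2$.

**Theorem 2.1** ([5, Remark 5.2, Proposition 5.3, Theorems 5.13 and 5.18]). *Suppose $M(0)\ge0$ or $M(1)>0$. Then the problem is well posed for every $\xi>1$. There are points $q_*<q^*$ and a positive, increasing $C^1$ function $N$ on $[q_*,q^*]$ with the following properties.*

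*(a) We have $0<q_*<q_M$ and $q_*<\xi/(\xi-1)$. If $q_M<1$ then $q_M<q^*<1$; if $q_M=1$ then $q^*=1$; if $q_M>1$ then $q^*>q_M$.*

*(b) $N=M$ at $q_*$ and $q^*$, and also at $1$ if $1\in[q_*,q^*]$.*

*(c) For $q\neq1$ we have $N\ne L$, and*

$$
\frac{N'}{N}=\frac{k}{1-q}\,\frac{M-N}{N-L},\qquad\qquad \log\xi=\int_{q_*}^{q^*}\frac{M-N}{w\,(N-L)}\,dq. \tag{2.1}
$$

*(d) The optimal purchase and sale boundaries, as fractions of wealth, are*

$$
p_*=\frac{q_*}{\gamma^\uparrow-(\gamma^\uparrow-1)q_*},\qquad p^*=\frac{\gamma^\downarrow q^*}{1+(\gamma^\downarrow-1)q^*}.
$$

Here $q$ is the shadow fraction of wealth, and $k\sigma^2N(q)/2$ is the optimal consumption per unit of shadow wealth. By (a), the denominators in (d) are positive. For fixed costs, $p_*$ and $p^*$ are therefore strictly increasing functions of $q_*$ and $q^*$, and it suffices to compare the latter.

## 3 Comparative statics: heuristics

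Put $W=N-b$ and $W^*=W(q^*)$. When $\alpha>0$, $W$ measures how much faster the agent consumes than one who holds only the bond. It is positive, since $W\ge W(q_*)=q_*(a-Rq_*)>0$. The boundary condition at $q^*$ gives the exact identity

$$
q^*=2q_M-\frac{W^*}{Rq^*}. \tag{3.1}
$$

A better asset raises $q_M$. When $S>1$ it also raises consumption, and by (3.1) this pulls the sale boundary down. The financial reason is that a sale is costly to undo, so the agent delays it beyond the Merton ratio. An agent who spends cash quickly is less likely to regret the sale, and delays less.

The rest of this section is informal and is not used in the proofs. Take $b\approx0$, $\xi$ very large and $a=1+\eta$ with $\eta>0$ small. The value $a=1$ is where the long-run growth rate of the asset overtakes that of the bond. The function $N$ lies above $L$, whose maximum is of order $\eta^2$ and is attained at a point of order $\eta$. Beyond that point, while $N$ is small compared with $q^2$, equation (2.1) is roughly $N'/N=1/(\nu q)$. This suggests

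$$
W^*\approx\eta^{2-1/\nu}.
$$

The direct effect on $q_M$ is of order $\eta$, so the consumption effect should dominate when $\nu<1$. When $\nu<1/2$ the exponent is negative, and we should expect $W^*$ to be of order one however small $\eta$ is.

## 4 Comparative statics: rigorous statements

### 4.1 Monotonicity

We change one parameter at a time, by an arbitrary amount. In particular, $S$ is held fixed when $R$ changes.

**Theorem 4.1.** *Suppose $\alpha\ge0$ both before and after the change. The conditions in (c) and (d) refer to the parameters before the change.*

*(a) An increase in $\mu$, or a decrease in $r$, $\sigma$ or $R$, strictly raises $p_*$.*

*(b) A decrease in $r$ strictly raises $p^*$.*

*(c) An increase in $\mu$, or a decrease in $\sigma$, strictly raises $p^*$ provided that*
$$R+1/S\ge2,\qquad\text{or}\qquad\mu-r\ge\sigma^2,\qquad\text{or}\qquad\xi\le9/8.$$

*(d) A decrease in $R$ strictly raises $p^*$ provided that*
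$$2R+1/S\ge3,\qquad\text{or}\qquad\mu-r\ge\sigma^2/2,\qquad\text{or}\qquad\xi\le9/8.$$

The second condition in (d) is due to [5]. The first replaces the condition $R\ge2$ of [5] by $R\ge\frac32-\frac1{2S}$.

### 4.2 Necessity of the conditions on preferences

**Theorem 4.2.** *Fix $R,S>1$, $\gamma^\downarrow\ge1$, and any $\delta,r$ with $\alpha>0$.*

*(a) Suppose $R+1/S<2$. Then there are $\mu>r$, $\sigma>0$ and an increase in $\mu$ which strictly lowers $p^*$ for all sufficiently large $\gamma^\uparrow$. The same is true of a suitable decrease in $\sigma$.*

*(b) Suppose $2R+1/S<3$. Then there are $\mu>r$, $\sigma>0$ and $\tilde R\in(1,R)$ such that decreasing risk aversion from $R$ to $\tilde R$ strictly lowers $p^*$ for all sufficiently large $\gamma^\uparrow$.*

**Remark 4.3.** (a) Additive utility has $R=S$, and $R+1/R>2$. This explains why no reversal appears in [6] or [8].

(b) The reversals in Theorem 4.2 all have $\theta<1$. In that regime the utility process is unique [5, Theorem 2.1], so they do not depend on a choice among solutions.

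(c) Raising $\mu$ and cutting $r$ by the same amount have identical effects on the Merton ratio. By Theorem 4.1(b), only the first can lower the sale boundary while $\alpha\ge0$.

### 4.3 The size of the reversal

For fixed $R$ and $S$, define the highest possible shadow sale boundary by

$$
\zeta(a)=\sup\{q^*:\ b\ge0,\ \xi>1\}.
$$

Set $J(R,S)=\frac2{27}(3-2R-1/S)$. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants.

**Theorem 4.4.** *Fix $R,S>1$.*

*(a) If $0<a<1$, then $\zeta(a)=a/R=2q_M$, and $q^*\to a/R$ as $b\downarrow0$ and $\xi\to\infty$.*

*(b) As $\eta\downarrow0$,*

$$
\frac{1+\eta}{R}-\zeta(1+\eta)\asymp
\begin{cases}
\eta^{2-1/\nu}&\text{if }\nu>1/2,\\
1/\log(1/\eta)&\text{if }\nu=1/2,\\
1&\text{if }\nu<1/2.
\end{cases}
$$

*(c) If $\nu<1/2$, then $\zeta(a)\le a/R-J(R,S)/a$ for every $a\ge1$.*

Thus, when $R+1/S<2$, the fall in $q^*$ can be an arbitrarily large multiple of the rise in the Merton ratio. When $2R+1/S<3$, an arbitrarily small rise in the Merton ratio can produce a fall of fixed size.

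A limiting jump can also be placed at any level of risk aversion below the threshold.

**Proposition 4.5.** *Fix $S>1$ and $R_0>1$ with $2R_0+1/S<3$, and put $\nu_0=(R_0-1)/k$. Consider the markets*

$$
a=1-\eta,\qquad b=\eta^{1/\nu_0},\qquad \xi\ge b^{-1/\eta}.
$$

*As $\eta\downarrow0$, for each fixed $R$ and uniformly in such $\xi$,*

$$
\lim q^*=\frac1R\quad\text{if }R>R_0,\qquad\qquad\limsup q^*\le\frac1R-J(R,S)\quad\text{if }1<R<R_0 .
$$

### 4.4 Negative effective impatience

No lower bound on risk aversion and no upper bound on costs can replace the assumption $\alpha\ge0$.

**Theorem 4.6.** *Fix any $R,S>1$, any costs with $\xi>1$, and any $\delta,r$ with $\alpha<0$. There are $\mu>r$ and $\sigma>0$ such that a suitable increase in $\mu$, a suitable decrease in $\sigma$ and a suitable decrease in $R$ each strictly lower both $p_*$ and $p^*$. All the problems involved are well posed.*

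Together with Theorem 4.1(a), this accounts for the example in [5, Figure 8]. The purchase boundary can misbehave exactly when $\alpha<0$, and it can then do so at every $R>1$.

## 5 An explicit example

Take $R=1.01$, $S=2$, $r=0$, $\sigma=0.2$ and $\gamma^\downarrow=1$, so that $p^*=q^*$. We compare the drifts $1.9\%$ and $2\%$.

If $\mu=1.9\%$, then $a=0.95$. By Theorem 4.4(a), $p^*>0.94$ for all sufficiently small $\delta\ge0$ and all sufficiently large $\gamma^\uparrow$.

If $\mu=2\%$, then $a=1$. Inequality (B.6) below gives, for every $\delta\ge0$ and every $\gamma^\uparrow>1$,

$$
W^*\ge W(0.84)\ge0.4\int_0^{0.84}\frac{s/2}{\sqrt{1-s}+1/24}\,ds
\ge0.4\cdot\frac{48}{53}\int_0^{0.84}\frac{s/2}{\sqrt{1-s}}\,ds .
$$

The last integral equals $0.288$, so $W^*>0.1043$. On the other hand $W^*=q^*-1.01(q^*)^2$, and $q-1.01q^2<0.1041$ for $q\ge0.872$. Hence $p^*<0.872$.

Consider a sufficiently patient agent who has $90\%$ of wealth in the asset and faces a sufficiently large purchase cost. This agent makes no trade at time zero if the drift is $1.9\%$, but sells at once if it is $2\%$. The purchase costs for which our estimates certify this are extremely large, so the example is best read as describing an asset which in practice cannot be bought back.

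## 6 Concluding remarks

For $R,S>1$, a positive risk premium and $\alpha>0$, the number $\theta S$ decides whether the comparative statics of the Merton ratio carry over to all markets with transaction costs. The threshold is $1$ for drift and volatility, and $1/2$ for risk aversion.

We do not claim that the constant $9/8$ is optimal, and the smallest cost at which a reversal can occur with $\alpha\ge0$ remains to be found. We have not treated $R,S<1$, a negative risk premium, or the dependence of the boundaries on $S$.

## Appendix A. Proofs for the monotonicity results

### A.1 Preliminaries

Extend $N$ continuously to $(0,\infty)$ by making it constant on each side of $[q_*,q^*]$. The extension is Lipschitz and piecewise $C^1$. Put

$$
g=M-N,\qquad T=N-L=w-g .
$$

We have

$$
g>0\ \text{ on }(q_*,q^*)\setminus\{1\},\qquad g<0\ \text{ off }[q_*,q^*],\qquad g(1)\le0,\qquad T>0\ \text{ on }(0,1). \tag{A.1}
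$$

Indeed, $T$ has no zero in $[q_*,q^*]\setminus\{1\}$ and equals $w$ at the endpoints, so it has the sign of $1-q$ there. Then (2.1) and $N'\ge0$ give $g\ge0$. At an interior zero $q_0\ne1$ of $g$ we would have $g'=N'=0$, so $q_0=q_M$ and $N(q_0)=\max M>N(q^*)$. This contradicts the monotonicity of $N$. The other claims follow from Theorem 2.1(b) and the strict monotonicity of $M$ on each side of $q_M$.

We can now write (2.1) on the whole of $(0,\infty)\setminus\{1\}$ as

$$
(\log N)'=k\,\Gamma(q,g^+),\qquad \Gamma(q,x)=\frac{x}{(1-q)(w(q)-x)},\qquad \int_0^\infty\frac{(\log N)'}{q}\,dq=k\log\xi . \tag{A.2}
$$

The relevant range of $x$ is $[0,w(q))$ if $q<1$, and $[0,\infty)$ if $q>1$. On this range $\partial_x\Gamma=q/(w-x)^2>0$. On $[q_*,q^*]\setminus\{1\}$ we also have

$$
\frac{N'}{N}=\frac{kq}{T}-\frac{k}{1-q}. \tag{A.3}
$$

Finally, set $q_1=q_*$ if $q_M<1$, and $q_1=\max(q_*,1)$ if $q_M\ge1$.

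### A.2 A comparison lemma

**Lemma A.1.** *Consider two problems covered by Theorem 2.1, with the same $S$ and $\xi$, and mark the second with tildes. Suppose $\tilde M=M+\psi$, where $\psi'>0$ on $(0,\infty)$. Put $v=\psi/N$.*

*(a) If $v(q)>v(q_*)$ for all $q>q_*$, then $\tilde q_*>q_*$.*

*(b) If $v(q)<v(q^*)$ for all $q\in[q_1,q^*)$, then $\tilde q^*>q^*$.*

*Proof.* Note that $\tilde q_M>q_M$. Put $D=\tilde N/N-1$ and $u=\log(1+D)$. Then

$$
\tilde g-g=N(v-D),\qquad u'=k\big(\Gamma(q,\tilde g^+)-\Gamma(q,g^+)\big),\qquad\int_0^\infty\frac{u'}{q}\,dq=0. \tag{A.4}
$$

Hence $D'\ge0$ where $D\le v$, and $D'\le0$ where $D\ge v$. These inequalities are strict where $D\ne v$ and $g>0$.

(a) Suppose $\tilde q_*\le q_*$. Then $q_*\in[\tilde q_*,\tilde q^*]$, so $\tilde g(q_*)\ge0=g(q_*)$ and $D(q_*)\le v(q_*)$. At any $q>q_*$ with $D(q)<D(q_*)$ we have $D<v$, and so $D'\ge0$. It follows that $D\ge D(q_*)$ on $[q_*,\infty)$. Also $u'\ge0$ on $(0,q_*)$, because $N$ is constant there. Integration by parts in (A.4) gives

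$$
0=\int_0^{q_*}\frac{u'}q\,dq+\int_{q_*}^\infty\frac{u(q)-u(q_*)}{q^2}\,dq .
$$

Both integrands are nonnegative, so $D$ is constant on $[q_*,\infty)$. But then $D<v$ and $g>0$ on $(q_*,q^*)\setminus\{1\}$, which forces $D'>0$. This is a contradiction.

(b) If $q_M=1$, then $q^*=1<\tilde q_M<\tilde q^*$. Otherwise let $I=(0,q^*]$ if $q_M<1$, and $I=(1,q^*]$ if $q_M>1$. In both cases $1\notin I$. Write $v^*=v(q^*)$. Since $v$ is strictly increasing on $(0,q_*]$, the hypothesis gives $v<v^*$ on $I\setminus\{q^*\}$. If $q_M>1$, it also gives $v(1)<v^*$.

Suppose $\tilde q^*\le q^*$. Then $\tilde g(q^*)\le0$, so $D(q^*)\ge v^*$. On any interval $[q_0,q^*]\subset I$, (A.1) and (A.4) give a constant $C$ such that

$$
D'\le C(v-D)^+\le C(v^*-D)^+ .
$$

By Gronwall's inequality, $D(q_0)<v^*$ would imply $D(q^*)<v^*$. Therefore $D\ge v^*$ on $I$. Consequently $u'\le0$ on $I$, with strict inequality on $(q_1,q^*)$. Moreover $u'=0$ on $(q^*,\infty)$. If $q_M<1$, this contradicts the integral identity in (A.4).

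If $q_M>1$, then by continuity $D(1)\ge v^*>v(1)$, so $\tilde g(1)<g(1)\le0$. Thus $1\notin[\tilde q_*,\tilde q^*]$. As $\tilde q^*>1$, we have $\tilde q_*>1$. Then $\tilde N$ is constant on $(0,1)$, so $u'\le0$ there too, and we reach the same contradiction. ∎

### A.3 The shape of the consumption rate

**Lemma A.2.** *Suppose $b\ge0$ and $q_M\ne1$. Let $0\le\beta\le b/a$ and $v=\psi/N$.*

*(a) Let $\psi=q+\beta$. If $q_M>1$ or $\nu\ge1$, then $v'>0$ on $[q_1,q^*]$.*

*(b) Let $\psi=q+\beta$ and $q_M<1$. If $a\ge2$ or $\xi\le9/8$, then $v<v(q^*)$ on $[q_*,q^*)$.*

*(c) Let $\psi=q^2$ and $q_M<1$. If $a\ge1$ or $\nu\ge1/2$, then $v'>0$ on $[q_*,q^*]$.*

*Proof.* The function $(b+aq)/(q+\beta)$ is nonincreasing, and $M/q^2=b/q^2+a/q-R$. Hence, for both choices of $\psi$,

$$
(M/\psi)'<0\quad\text{on }(0,\infty). \tag{A.5}
$$

On $[q_1,q^*]$ we have $v\ge\psi/M$, with equality at $q_1$. So the right derivative $v'(q_1)$ is positive. Also $v'(q^*)>0$, because $N'(q^*)=0$.

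Suppose $v'(q_0)=0$ for some $q_0\in(q_1,q^*)$. Near $q_0$, define $T_\psi$ and $K$ by

$$
\frac{kq}{T_\psi}=\frac{\psi'}{\psi}+\frac k{1-q},\qquad K=\frac{L+T_\psi}{\psi}.
$$

By (A.3), $v'/v=kq(1/T_\psi-1/T)$, and $T_\psi(q_0)=T(q_0)\neq0$. Near $q_0$, therefore, $v'$ has the sign of $T-T_\psi=\psi\,(1/v-K)$. If $K'(q_0)<0$, then $v'$ passes from negative to positive at $q_0$. We conclude that if $q_0$ is the first zero of $v'$, or a local maximum of $v$, then

$$
1/v(q_0)=K(q_0)\qquad\text{and}\qquad K'(q_0)\ge0. \tag{A.6}
$$

(a) Put $E=1-q+k\psi$. Then

$$
K=\frac{b+aq}{\psi}-F+\chi,\qquad F=\frac{q+k\nu q^2}{\psi},\qquad\chi=\frac{T_\psi}{\psi}=\frac{kq(1-q)}{E},
$$

and

$$
F'=k\nu\Big(1-\frac{\beta^2}{\psi^2}\Big)+\frac{\beta}{\psi^2},\qquad
\chi'=\frac kE\Big(1-2q+(1-k)\frac{q(1-q)}E\Big).
$$

At any point where (A.6) holds,

$$
\chi'\ge F'>\beta/\psi^2\ge0. \tag{A.7}
$$

Let $q_0$ be the first zero of $v'$, if there is one. If $q_M>1$, then $q_0>1$ and $\psi\chi=T<0$ at $q_0$. Thus $E>0$ and $\chi'<0$ there, contrary to (A.7).

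If $q_M<1$, then $q_0<1$. On $(0,1)$ the function $\chi/q=k/(1+k\psi/(1-q))$ has negative derivative, so

$$
\chi'<\frac\chi q<\frac k{1+k\beta}. \tag{A.8}
$$

Now $F'$ is a convex combination of $k\nu$ and $1/\beta$ if $\beta>0$, and equals $k\nu$ if $\beta=0$. For $\nu\ge1$ this gives $F'\ge k/(1+k\beta)$, again contrary to (A.7).

(b) Suppose the conclusion fails. Then $v$ attains its maximum over $[q_*,q^*]$ at an interior point $q_0$, where (A.6)–(A.8) hold. We show that $a<2$ and $\xi>9/8$.

At $q_0$ we have $\chi>q\chi'\ge qF'$, and hence

$$
F-\chi<F-qF'=(1-k\nu\beta)\frac{q^2}{\psi^2}\le\frac{q^2}{\psi^2}.
$$

Since $(b+aq)/\psi-q^2/\psi^2$ is nonincreasing,

$$
\frac{b+aq^*-R(q^*)^2}{q^*+\beta}=\frac1{v(q^*)}\ge K(q_0)>\frac{b+aq^*}{q^*+\beta}-\frac{(q^*)^2}{(q^*+\beta)^2}.
$$

Thus $R(q^*+\beta)<1$. In particular, $a=2Rq_M<2$ and $\psi(q_0)<1$.

Let $h=g/w$, which takes values in $[0,1)$ on $[q_*,q^*]$. At $q_0$, the equality $T=\psi\chi$ gives $h=(1-q)/E$. Suppose $h(q_0)\le1/2$. Then $1-q\le k\psi$ at $q_0$, and so

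$$
\chi'\le\frac kE(1-q-kq)\le\frac{k^2\beta}{E}\le\frac{k\beta}\psi\le\frac\beta{\psi^2}.
$$

This contradicts (A.7), so $h(q_0)>1/2$.

Using $N'\ge0$, $a<2$ and $R>1$, we find on $[q_*,q^*]$ that

$$
wh'=g'-(1-2q)h\le2-2q-(1-2q)h\le2-h .
$$

Since $h(q_*)=0$, the integral condition in (2.1) yields

$$
\log\xi=\int_{q_*}^{q^*}\frac{h}{(1-h)w}\,dq\ge\int_{q_*}^{q_0}\frac{h\,h'}{(1-h)(2-h)}\,dq>\int_0^{1/2}\frac{s\,ds}{(1-s)(2-s)}=\log\frac98 .
$$

(c) Here

$$
K=\frac b{q^2}+\frac{a-1}q-k\nu+\frac k{2+kq/(1-q)} .
$$

If $a\ge1$, then $K'<0$ on $(0,1)$, and (A.6) shows that $v'$ has no zero. If $a<1$, then $T=W+(1-a)q+k\nu q^2>k\nu q^2$. By (A.3), $qN'/N<1/\nu$. For $\nu\ge1/2$ this gives $v'>0$. ∎

*Proof of Theorem 4.1.* Each change replaces $M$ by $M+\psi$. Up to a positive factor, $\psi$ is as follows.

| Change | increase in $\mu$ | decrease in $\sigma$ | decrease in $R$ | decrease in $r$ |
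|---|---|---|---|---|
| $\psi$ | $q$ | $q+b/a$ | $q^2$ | $q-1$ |

In the first three cases, (A.5) gives $v\ge\psi/M>v(q_*)$ on $(q_*,q^*]$, and $v$ increases beyond $q^*$. Lemma A.1(a) proves part (a) in these cases.

For $\psi=q-1$, the function $v$ is strictly increasing on $(0,1]$, because $N$ is positive and nondecreasing. On $[1,\infty)$ we have $v=(1-1/q)\,q/N$, and $q/N$ is increasing there by Lemma A.2(a) or because $N$ is constant. So both parts of Lemma A.1 apply. This completes (a) and proves (b).

Parts (c) and (d) are immediate from Lemma A.1(b) if $q_M=1$. Otherwise, (c) follows from that lemma and Lemma A.2(a),(b), with $\beta=0$ or $\beta=b/a$.

For (d), observe that $q/N(q)<q^*/N(q^*)$ and $q<q^*$ imply $q^2/N(q)<(q^*)^2/N(q^*)$. This covers the cases $q_M>1$ and $\xi\le9/8$. Lemma A.2(c) covers the rest. ∎

## Appendix B. Proofs for the reversal of the sale boundary

Throughout this appendix $b\ge0$, and $c,C$ denote positive constants depending only on $R$ and $S$. From (3.1) and $q_M\le q^*<2q_M$,

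$$
\frac{W^*}a\le\frac aR-q^*\le\frac{2W^*}a. \tag{B.1}
$$

It is therefore enough to estimate $W^*$.

### B.1 Two estimates

**Lemma B.1.** *If $a<1$, then*

$$
W^*\le\big(b+\xi^{a-1}\big)\Big(1+\frac{k\nu}{1-a}\Big)^{1/\nu}. \tag{B.2}
$$

*Proof.* Here $q^*<1$ and $T>(1-a)q+k\nu q^2$. Since $g<w$,

$$
\log\xi\le\int_{q_*}^{q^*}\frac{dq}T\le\frac{\log(1/q_*)}{1-a}.
$$

Hence $N(q_*)\le b+q_*\le b+\xi^{a-1}$. By (A.3), $(\log N)'\le k/(1-a+k\nu q)$. Integrating over $(0,1)$ and using $W^*\le N(q^*)$ gives the claim. ∎

The substitution in the next lemma is adapted from the change of variable in [6, Section 2].

**Lemma B.2.** *Let $U$ be either $N$ or $W$, and put $H=U(1-q)^{-k}$ on $(0,1)$. Then, almost everywhere,*

$$
H'/H\ge kq/T. \tag{B.3}
$$

*Suppose also that $\nu'>0$, $q_0\in(0,1)$ and $L(q)\ge b-k\nu'q^2$ on $[q_0,1)$. Then for $q\in[q_0,1)$,*

$$
q^2H(q)^{-2\nu'}\le q_0^2H(q_0)^{-2\nu'}+\frac2k\int_{H(q_0)}^{H(q)}s^{-2\nu'}\,ds. \tag{B.4}
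$$

*Proof.* Since $0<U\le N$ and $U'=N'\ge0$, we have $H'/H\ge N'/N+k/(1-q)$. On $[q_*,q^*]$ the right side equals $kq/T$ by (A.3). Elsewhere $T\ge w$, so $k/(1-q)\ge kq/T$. This proves (B.3).

On $[q_0,1)$ we have $T\le W+k\nu'q^2\le H+k\nu'q^2$. Thus $kq\le(H+k\nu'q^2)H'/H$, which rearranges to

$$
\big(q^2H^{-2\nu'}\big)'\le\tfrac2kH^{-2\nu'}H' .
$$

Integration gives (B.4). ∎

### B.2 The highest sale boundary

*Proof of Theorem 4.4.* Part (a) follows from (B.1) and (B.2).

(c) For $a\ge1$, Lemma B.2 applies with $U=W$, $\nu'=\nu$ and any $q_0$. Since $H(0+)>0$, letting $q_0\downarrow0$ in (B.4) gives

$$
H(q)\ge c_0q^2,\qquad c_0=\frac{k(1-2\nu)}2=\frac{3-2R-1/S}2. \tag{B.5}
$$

Hence $W^*\ge W(2/3)\ge H(2/3)/3\ge4c_0/27=J(R,S)$, and (B.1) proves (c).

We record a refinement for Section 5. By (B.5), $T\le H\big((1-q)^k+k\nu/c_0\big)$. Inserting this in (B.3) and integrating gives, for $a\ge1$, $\nu<1/2$ and $q\in(0,1)$,

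$$
W(q)\ge(1-q)^k\int_0^q\frac{ks}{(1-s)^k+k\nu/c_0}\,ds. \tag{B.6}
$$

In Section 5, $k=1/2$, $k\nu=0.01$ and $c_0=0.24$.

(b) The case $\nu<1/2$ follows from (c). Let $\nu\ge1/2$ and $a=1+\eta$, with $\eta$ small enough that $q_M<1$. By (B.1), we need a lower bound on $W^*$ for all $(b,\xi)$, and a matching upper bound for one choice of $(b,\xi)$.

*Lower bound.* Take $U=W$, $\nu'=\nu$ and $q_0=\eta/(2k\nu)<1/2$. Then

$$
H(q_0)\ge W(q_0)>L(q_0)-b=k\nu q_0^2 .
$$

Apply (B.4) at $q=1/2$. If $\nu>1/2$, its right side is at most $C\eta^{2-4\nu}$, so $H(1/2)\ge c\eta^{2-1/\nu}$. If $\nu=1/2$, note that $H(1/2)\le2W^*\le a^2/(2R)$. The right side is then at most $C\log(1/\eta)$, so $H(1/2)\ge c/\log(1/\eta)$. In both cases $W^*\ge H(1/2)/2$ gives the required bound.

*Upper bound.* Take $b=0$, so that $W=N$ and $T=N-\eta q+k\nu q^2$. By (A.2),

$$
k\log\xi\le q_*^{-1}\log\big(M(q_M)/M(q_*)\big),
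$$

so $q_*\to0$ as $\xi\to\infty$. Choose $\xi$ such that $q_*\le\eta^2$. Then $N(q_*)\le2\eta^2$. On $(0,1)$ we have $N'/N\le kq/T$.

Now set $q_0=2\eta/(k\nu)$. At any $q\le q_0$ with $N\ge2\eta q_0$, we have $T\ge N/2$ and hence $N'\le2kq$. Therefore

$$
N(q_0)\le\max(2\eta^2,2\eta q_0)+kq_0^2\le C\eta^2 .
$$

For $q\ge q_0$ we have $N'/N\le k/(k\nu q-\eta)$. Integration gives

$$
N(q)\le C\eta^2(q/\eta)^{1/\nu},\qquad q_0\le q<1. \tag{B.7}
$$

Taking $q=q^*$ finishes the case $\nu>1/2$.

Let $\nu=1/2$ and put $Z=q^2/N$. For small $\eta$, (B.7) gives $Z\ge1/C$ on $[\sqrt\eta,q^*]$. At any point of this interval where $Z\le1/(2\sqrt\eta)$, we have $N\ge2\eta q$, and so

$$
qZ'\ge Z\Big(2-\frac{kq^2}T\Big)=\frac{2Z(N-\eta q)}T\ge\frac{ZN}{T}\ge\frac Z{1+kZ/2}\ge c .
$$

Hence $Z(q^*)\ge\min\{1/(2\sqrt\eta),\,c\log(q^*/\sqrt\eta)\}$. As $1/(2R)<q^*<1$, it follows that $W^*\le C/\log(1/\eta)$. ∎

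### B.3 Construction of the examples

*Proof of Proposition 4.5.* If $R>R_0$, then $\nu>\nu_0$. By (B.2),

$$
W^*\le2\eta^{1/\nu_0}(1+k\nu/\eta)^{1/\nu}\to0,
$$

and (B.1) gives $q^*\to1/R$.

If $R<R_0$, choose $\nu'\in(\nu,\nu_0)$, and note that $\nu'<1/2$. Put $q_0=\eta/(k(\nu'-\nu))$. Then $L\ge b-k\nu'q^2$ on $[q_0,1)$. Apply (B.4) with $U=N$ and $q=2/3$. Since $H(q_0)\ge b$,

$$
\frac49\le q_0^2\,b^{-2\nu'}H(2/3)^{2\nu'}+\frac{2H(2/3)}{k(1-2\nu')}.
$$

Here $q_0^2b^{-2\nu'}$ is a constant multiple of $\eta^{2-2\nu'/\nu_0}$, which tends to zero. Also $H(2/3)\le3N(q^*)\le3M(q_M)$ is bounded. It follows that

$$
\liminf N(q^*)\ge\tfrac2{27}k(1-2\nu').
$$

Since $b\to0$, letting $\nu'\downarrow\nu$ gives $\liminf W^*\ge J(R,S)$. Now apply (B.1). All of these bounds are uniform in $\xi\ge b^{-1/\eta}$. ∎

*Proof of Theorem 4.2.* Given $\delta$, $r$ and $S$, any pair $(a,b)$ with $a>0$ and $b\alpha>0$ is realised by

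$$
\sigma^2=\frac{2\alpha}{(S-1)b},\qquad\mu=r+\frac{a\sigma^2}2. \tag{B.8}
$$

(a) Since $\nu<1$, Theorem 4.4(b) shows that $(1+\eta)/R-\zeta(1+\eta)>2\eta/R$ for some $\eta\in(0,1)$. Equivalently, $\zeta(1+\eta)<(1-\eta)/R$. Take $a=1-\eta$. By Theorem 4.4(a), there is $b>0$ such that $q^*>\zeta(1+\eta)$ for all large $\xi$. Choose $\mu$ and $\sigma$ by (B.8).

Now increase $\mu$, or decrease $\sigma$, until $a=1+\eta$. In either case $b$ remains positive, so the new shadow sale boundary is at most $\zeta(1+\eta)$.

(b) Choose $1<\tilde R<R_0<R$, with $\tilde R$ so close to $R$ that $1/\tilde R-J(\tilde R,S)<1/R$. Take the market of Proposition 4.5 with $\eta$ small, and use (B.8). The parameters $a$ and $b$ do not depend on risk aversion, so $\tilde q^*<q^*$ for every $\xi\ge b^{-1/\eta}$. ∎

## Appendix C. Proofs for negative effective impatience

**Lemma C.1.** *Fix $S>1$, $\xi>1$ and $j\in(1,2)$. Consider problems indexed by $t\downarrow0$ with*

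$$
M(1+x)=\varepsilon+dx-R_tx^2,\qquad\varepsilon\asymp t^j,\qquad d\asymp t,\qquad R_t\to R>1 .
$$

*These problems are well posed, and*

$$
1-q_*\asymp\sqrt\varepsilon,\qquad\qquad1+\frac d{R_t}-q^*\asymp\varepsilon\log(1/t).
$$

*Proof.* Theorem 2.1 applies because $M(1)>0$. We have $d^2=o(\varepsilon)$, so $N(q^*)\le\max M=(1+o(1))\varepsilon$. As $M(q_*)>0$,

$$
1-\sqrt{\varepsilon/R_t}<q_*<q_M=1+d/(2R_t).
$$

The integral identity in (A.2) then gives

$$
M(q_*)\le N(q^*)\,\xi^{-kq_*}\le(\xi^{-k}+o(1))\,\varepsilon .
$$

Since $M\ge\varepsilon$ on $[1,q_M]$, the number $y=1-q_*$ is positive for small $t$. It satisfies $dy+R_ty^2\ge(1-\xi^{-k}-o(1))\varepsilon$, while $y=O(\sqrt\varepsilon)$ gives $dy=o(\varepsilon)$. Therefore $y\asymp\sqrt\varepsilon$. In particular, $N(1)=\varepsilon$.

Put $x^*=q^*-1$ and $\Lambda=\log(1/t)$. We have $d/(2R_t)<x^*<d/R_t$ and

$$
\frac d{R_t}-x^*=\frac{N(q^*)-\varepsilon}{R_tx^*}.
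$$

It therefore suffices to show that $\log(N(q^*)/\varepsilon)\asymp t\Lambda$. For $q=1+x\in(1,q^*)$,

$$
\frac{N'}N=\frac{kg}{x(qx+g)},\qquad0<g\le dx .
$$

For the upper bound, use $N(1+\varepsilon)\le M(1+\varepsilon)\le\varepsilon(1+d)$, and $N'/N\le kd/x$ for $x\ge\varepsilon$. These give

$$
\log(N(q^*)/\varepsilon)\le d+kd\log(d/\varepsilon)=O(t\Lambda).
$$

For the lower bound, let $\varepsilon\Lambda^2\le x\le d/(2R_t)$. By the upper bound, $g\ge dx/2-O(\varepsilon t\Lambda)\ge dx/4$ for small $t$. Also $qx+g\le2x$. Thus $N'/N\ge kd/(8x)$ on this range, and

$$
\log(N(q^*)/\varepsilon)\ge\frac{kd}8\log\frac d{2R_t\varepsilon\Lambda^2}\asymp t\Lambda,
$$

because $j>1$. ∎

*Proof of Theorem 4.6.* For small $t>0$, take $a=2R+t$ and $b=t^{7/4}-R-t<0$, and choose $\mu,\sigma$ by (B.8). Then

$$
M(1+x)=t^{7/4}+tx-Rx^2 .
$$

Let $\tilde M=M+t^{3/2}\psi$, where $\psi$ is $q$, $b+aq$ or $q^2$. These correspond to an increase in $\mu$, a decrease in $\sigma$ and a decrease in $R$. In each case $\psi(1)\asymp1$, so the coefficients of $\tilde M(1+x)$ satisfy

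$$
\tilde\varepsilon\asymp t^{3/2},\qquad\tilde d=t+O(t^{3/2}),\qquad\tilde R=R+O(t^{3/2}).
$$

By Lemma C.1, $1-\tilde q_*\asymp t^{3/4}$ and $1-q_*\asymp t^{7/8}$. Hence $\tilde q_*<q_*$ for small $t$. The same lemma gives positive constants $c_1,c_2$ such that

$$
\tilde q^*-q^*\le O(t^{3/2})-c_1t^{3/2}\log(1/t)+c_2t^{7/4}\log(1/t),
$$

and the right side is negative for small $t$. ∎
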